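# Asymptotic Complexity of the Random Multidimensional Assignment Problem in Circuits of Small Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the work needed to solve a Multidimensional Assignment Problem (MAP) with independent uniform costs, when the number $n$ of elements per dimension is fixed and the number $d$ of dimensions grows. The input has $N=n^d$ entries. The model of computation is a Boolean circuit with unbounded fan-in and depth $o(d/\log d)$, whose size is its number of wires. We prove, with no complexity assumption, that the size needed to find an optimal solution is $2^{nd/2}$, up to a power of $N$ that does not depend on $n$. Two further results hold in the same model. For large $n$ the optimal cost is close to $N^{-1}$ on a logarithmic scale, yet circuits of size $N^b$, with $b$ fixed, cannot get below $N^{-O(\log\log n/\log n)}$. Also, the output of a one-output circuit of size at most $2^{nd/2}N^{-7}$ is asymptotically independent of the normalized optimal value.

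**Keywords:** multidimensional assignment problem, random assignment problem, average-case complexity, bounded-depth circuits, meet in the middle

## 1 Introduction

The axial Multidimensional Assignment Problem, introduced by Pierskalla [12], asks for $n$ entries of a $d$-dimensional array that use every index of every dimension once and have the least total cost. With $[n]=\{1,\dots,n\}$, it reads

$$
z^*=\min\Big\{\sum_{e\in[n]^d}c_ex_e \;:\; \sum_{e:\,e_k=j}x_e=1\ \ (k\in[d],\ j\in[n]),\quad x_e\in\{0,1\}\Big\}. \tag{1}
$$

Krokhmal, Grundel and Pardalos [7] studied $\mathsf E[z^*]$ for independent identically distributed (iid) costs in two regimes: $n\to\infty$ with $d$ fixed, and $d\to\infty$ with $n$ fixed. They arranged the entries in the $n$ levels of an *index graph* and argued that it suffices to keep the $\alpha$ cheapest nodes of each level, where

$$
\alpha=\lceil q\,n^{d-1}\rceil,\qquad q=(n!)^{-(d-1)/n}.
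$$

In the second regime $q=N^{-(1-\gamma_n)+o(1)}$, with $N=n^d$ and $\gamma_n=1-\ln n!/(n\ln n)$. Since $\gamma_n\to0$, for large $n$ the optimum lies in a very small and easily identified part of the input. They also observed that only moderate instances can be solved in practice. This raises the question of how hard it is to locate the optimum within that small part.

Later work on the random MAP has concentrated on the first regime. Frankston, Kahn, Narayanan and Park [3] proved that $\mathsf E[z^*]$ has order $n^{-(d-2)}$ for exponential costs. Frieze and Sorkin [4] gave efficient algorithms in three dimensions and asked what can be achieved in more. For $d\to\infty$, dynamic programming over the sets of used indices takes $2^{nd}N^{O(1)}$ steps, and we know of no earlier circuit lower bound for random instances.

We answer the question for circuits with unbounded fan-in and depth $o(d/\log d)$, which we call *shallow*. When $n$ is fixed, such circuits can carry out the greedy method, beam search and dynamic programming along the levels of the index graph. For iid uniform costs, fixed $n\ge4$ and $d\to\infty$, we prove the following.

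- **Optimal solutions.** The least size of a shallow circuit that finds the optimum with probability at least $1/2$ lies between $2^{nd/2}N^{-7}$ and $2^{nd/2}N^{5}$. The upper bound is attained in depth $O(n)$.
- **Approximate solutions.** For $1\le k<n/2$, reaching cost $(4k)^{-(d-1)}$ with constant probability requires size $2^{kd/\log_2(2n/k)-o(d)}$. For $4\le k\le n$, size $2^{kd/2}N^5$ suffices to reach cost $(e/k)^{d-1}$.
- **The optimal value.** The ratio $z^*/q$ does not concentrate, but no shallow circuit of size at most $2^{nd/2}N^{-7}$ can guess on which side of its median it falls with probability above $1/2+o(1)$.

The constants 7 and 5 are not optimized. The first lower bound exceeds the input size only when $n$ is larger than about 110.

Our lower bounds build on Rossman's method for the clique problem [14]. One plants a solution, records the part of it on which each gate depends, and looks for a gate at which that part first becomes large. Lemma 2 is a version of his lemma on small pathsets [15]. For random subgraph problems the method yields an exponent determined by counts of partial solutions (Li, Razborov and Rossman [8]), and Rosenthal [13] matched that exponent by hashing. Recent constant-depth lower bounds for orthogonal vectors, $k$-XOR and $k$-SUM appear in [2, 9, 16].

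Counting alone does not give the exponent of the MAP, because one gate can merge two partial solutions and skip the sizes at which partial solutions are most numerous. We bound the probability of such a merger with a hypercontractive inequality for pairs of disjoint sets. Hypercontractivity and noise stability have been used in a similar spirit to limit locality-sensitive hashing [11]. Our upper bound combines hashing with the meet-in-the-middle principle of Horowitz and Sahni [6].

Section 2 defines the model and proves the lemmata. Section 3 contains the three lower bounds, and Section 4 constructs the circuits that give the upper bounds.

## 2 Circuits on the index graph and related lemmata

Throughout, $n\ge4$ is fixed, $d\to\infty$, $D=d-1$, and the costs are iid uniform on $(0,1)$. Implicit constants may depend on $n$, except in bounds written in terms of $n$ itself. We do not rely on the lemmata of [7].

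A *node* is a tuple $e\in[n]^d$, and its *level* is $e_1$. A *partial assignment* on $A\subseteq[n]$ is a set of nodes, one from each level in $A$, no two of which agree in any coordinate. An *assignment* is a partial assignment on $[n]$, that is, a feasible solution of (1). For an assignment $M$, let $M_A$ be its part in the levels of $A$.

Given a threshold $\tau\in(0,\frac12]$, a node is *cheap* if $c_e\le\tau$, and a set of nodes is cheap if all its members are. Let $V$ be the set of cheap nodes. The expected number of cheap partial assignments on $j$ given levels is

$$
\rho_j=\tau^j\Big(\frac{n!}{(n-j)!}\Big)^{D}=\Big(\frac\tau q\Big)^jP_j^{D},\qquad P_j=\frac{(n!)^{1-j/n}}{(n-j)!}.
$$

Put $\varphi(y)=-y\ln y$. This function is concave and $\varphi(\frac14)=\varphi(\frac12)$, so

$$
\varphi(y)\ge\tfrac12\ln2\qquad\text{for }\tfrac14\le y\le\tfrac12. \tag{2}
$$

**Lemma 1** *(a) We have $P_0=P_n=1$, $P_j>1$ for $0<j<n$, and $|\ln P_j-n\varphi(1-j/n)|\le\ln(e\sqrt n)$.*

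*(b) Given that an assignment $M$ is cheap, the expected number of cheap assignments sharing exactly $j$ nodes with $M$ is at most $\binom nj\rho_n/\rho_j$.*

*(c) With probability tending to one, $z^*\le ndq$.*

**Proof:** Part (a) holds because $(m!)^{1/m}$ is strictly increasing and $(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$.

For (b), there are at most $\binom nj((n-j)!)^D$ such assignments, and each is cheap with conditional probability $\tau^{n-j}$.

For (c), take $\tau=dq$ and let $Y$ count the cheap assignments. By (b), $\operatorname{Var}Y/(\mathsf EY)^2\le\sum_{j\ge1}\binom nj/\rho_j\to0$. ■

A *circuit* is an acyclic network of NOT gates and of AND and OR gates with unbounded fan-in. Each input may be any measurable $\{0,1\}$-valued function of a single cost $c_e$, so precision is no obstacle. The *size* $s$ is the number of wires, including one for each output, and the *depth* is denoted by $h$. A circuit for the MAP outputs the $N$ variables $x_e$ of (1), so that $s\ge N$. Our lower bounds extend to randomized circuits by averaging.

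It is convenient to generate the costs as follows. Choose independent $c_e^1$ uniform on $(0,\tau]$ and $c_e^0$ uniform on $(\tau,1)$, and put each node in $V$ independently with probability $\tau$. Set $c_e=c_e^1$ if $e\in V$, and $c_e=c_e^0$ otherwise. Once all $c^0_e$ and $c^1_e$ are fixed, each input is a constant, the indicator of $e\in V$, or its negation. We call the result a *circuit on $V$*. Our bounds for circuits on $V$ are uniform, so they can be averaged over the $c^0_e$ and $c^1_e$.

For an AND or OR gate $g_1\circ\dots\circ g_r$, the functions $g_1\circ\dots\circ g_j$ with $1\le j\le r$ are its *partial gates*. The *elements* of a circuit are its inputs, NOT gates and partial gates. There are at most $2s$ of them. Each element other than an input is a function of one or two earlier elements, called its *parents*.

An element $g$ **sees** a set $X$ of nodes if the function $Y\mapsto g(V\cup Y)$, defined for $Y\subseteq X$, depends on every member of $X$. Such a set is necessarily disjoint from $V$.

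We use Håstad's switching lemma [5] in the form given in [10, Section 4.4]. Let $f$ be a CNF or DNF of width $t$. Independently leave each variable free with probability $p$, and otherwise give it a uniform value. Then the restricted function has decision-tree depth at least $k$ with probability at most $(5pt)^k$.

**Lemma 2** *Consider a shallow circuit on $V$ of size at most $N^n$. There is $K=2^{o(d)}$, depending only on $n,d,h$, for which the following holds except with probability $O(N^{-2n})$. For every element $g$, every set $U$ of nodes and every integer $a$ with $|U|\le a\le n$, at most $K\tau^{-(a-|U|)}$ sets of size $a$ contain $U$ and are seen by $g$.*

**Proof:** Let $t=\lceil5n\log_2N\rceil$ and $p=(10t)^{-h}$. Generate $V$ by three independent kinds of choices:

- each node is *live* with probability $2\tau$;
- each live node is *free* with probability $p$;
- each live node belongs to $V$ with probability $\frac12$.

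Let $R$ be the set of free nodes outside $V$. Given $V$, the nodes outside $V$ belong to $R$ independently, each with probability $\tau p/(1-\tau)\ge\tau p$.

Fix $U$. Give the variables of $U$ any values, and set the other variables that are not live to 0. On the remaining variables, our restriction is a composition of $h$ restrictions with parameter $1/(10t)$. An AND or OR of decision trees of depth $t$ is a CNF or DNF of width $t$. We can therefore apply the switching lemma layer by layer. Except with probability $N^n2^{-t}$, every element becomes a decision tree of depth at most $t$ in the free variables.

Let $\mathcal G_U$ be the event that, for every element $g$, the function $Y\mapsto g(V\cup Y)$ on subsets of $R\cup U$ has a decision tree of depth at most $t+n$. Querying the variables of $U$ first shows that $\mathcal G_U$ fails with probability at most $2^nN^{-4n}$. There are $O(N^n)$ sets $U$. By Markov's inequality, except with probability $O(N^{-2n})$ the set $V$ satisfies

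$$
\mathsf P[\mathcal G_U\text{ fails}\mid V]\le N^{-n}\quad\text{for all }U.
$$

Fix such a $V$.

Suppose that $\mathcal G_U$ holds and that $g$ sees $X\subseteq R\cup U$, with $|X|=a$. We can list $X$ as $e^{(1)},\dots,e^{(a)}$ so that $e^{(j+1)}$ is queried on some input $Y\subseteq X_j=\{e^{(1)},\dots,e^{(j)}\}$. Indeed, if no member of $X\setminus X_j$ were queried on such an input, then every $Y\subseteq X$ would follow the same path as $Y\cap X_j$, and $g$ would not see $X$. There are at most $2^j(t+n)$ choices for $e^{(j+1)}$. Hence there are at most $L=(2^n(t+n))^n$ such sets $X$.

Let $\mathcal S$ be the family counted in the lemma. Taking the expectation over $R$ of the number of its members contained in $R\cup U$, we obtain

$$
|\mathcal S|\,(\tau p)^{a-|U|}\le L+N^n\cdot N^{-n}.
$$

Thus $K=(L+1)p^{-n}$ suffices, and $\log K=O(h\log d)=o(d)$. ■

We call $V$ *good* if it has the property in Lemma 2. From now on $M$ denotes a uniformly random assignment, independent of $V$ and of the costs. Let $V$ be good, let $g_1,\dots,g_m$ be elements, and let $A_1,\dots,A_m$ be sets of levels with union $W$. Choose partial assignments on $A_1,A_2,\dots$ in turn, each extending the nodes already chosen in its levels. By Lemma 2, at most $K^m\tau^{-|W|}$ partial assignments on $W$ are such that every $g_i$ sees the part on $A_i$. Hence

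$$
\mathsf P[\,g_i\text{ sees }M_{A_i}\text{ for all }i\mid V\,]\le K^m/\rho_{|W|}. \tag{3}
$$

This bound is weak when $W$ contains nearly all levels. The next two lemmata handle that case.

**Lemma 3** *Let $a,b>0$ and $a+b\le1$. Let $(X,Y)$ equal $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $a$, $b$, $1-a-b$. Then, for all nonnegative functions $f$ and $g$,*

$$
\mathsf E\big[f(X)^{1-b}g(Y)^{1-a}\big]\le\big(\mathsf Ef(X)\big)^{1-b}\big(\mathsf Eg(Y)\big)^{1-a}. \tag{4}
$$

*The same holds when $X$ and $Y$ are vectors whose coordinate pairs are independent copies of this pair.*

**Proof:** The vector case follows by applying (4) to one coordinate at a time. If $a+b=1$, then (4) is Hölder's inequality, so assume $a<1-b$.

By continuity and homogeneity we may take $f(0)=g(0)=1$. Write $x=f(1)$, $y=g(1)$, $\bar x=1-a+ax$ and $\bar y=1-b+by$. We must show that

$$
\Phi(x,y)=\bar x^{1-b}\bar y^{1-a}-ax^{1-b}-by^{1-a}-(1-a-b)
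$$

is nonnegative on $[0,\infty)^2$.

Since $\ln w/(1-w)$ increases on $(0,1)$, we have $(1-b)^{1-a}>a^b$. Together with $\bar x\ge ax$ and $\bar y\ge1-b$, this shows that $\Phi\to\infty$ when $x\to\infty$ and $y$ stays bounded. The same is true with the roles exchanged. When both variables tend to infinity, the first term dominates. So $\Phi$ attains its minimum. The minimum is interior, because $\partial_x\Phi=-\infty$ at $x=0$ and $\partial_y\Phi=-\infty$ at $y=0$.

At a stationary point, $\bar y^{1-a}=(\bar x/x)^b$ and $\bar x^{1-b}=(\bar y/y)^a$. Put $\bar x=e^{au}$ and $\bar y=e^{-bv}$. Then $x=\bar xe^{(1-a)v}$ and $y=\bar ye^{-(1-b)u}$. Substituting into the definitions of $\bar x$ and $\bar y$ gives

$$
\int_0^ue^{-\theta w}\,dw=\int_0^ve^{(1-\theta)w}\,dw\qquad\text{for both }\theta=a\text{ and }\theta=1-b. \tag{5}
$$

In particular, $u$ and $v$ have the same sign. Exchanging $(x,a)$ with $(y,b)$ sends $(u,v)$ to $(-v,-u)$, so if they are nonzero we may assume that they are positive. Then (5) forces $v<u$, and it can be rewritten as

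$$
\int_0^v(e^w-1)\,e^{\theta(v-w)}\,dw=\int_v^ue^{-\theta(w-v)}\,dw.
$$

The left side is strictly increasing in $\theta$ and the right side is strictly decreasing, so equality cannot hold for two values of $\theta$. Therefore $u=v=0$, and the minimum is $\Phi(1,1)=0$. ■

**Lemma 4** *Let $\tau\ge q$, let $V$ be good, and let $g,g'$ be elements. If $|A|,|B|\le n/2<|A\cup B|$, then*

$$
\mathsf P[\,g\text{ sees }M_A\text{ and }g'\text{ sees }M_B\mid V\,]\le K^2N^6\,2^{-nD/2}.
$$

**Proof:** Fix $V$ and denote the probability by $\pi$. Put $T=A\cap B$ and $W=A\cup B$, and write $y_S=1-|S|/n$ for any set $S$ of levels. We have $y_W<\frac12$. If $y_W\ge\frac14$, then (3), Lemma 1(a) and (2) give

$$
\pi\le K^2P_{|W|}^{-D}\le K^2(e\sqrt n)^D2^{-nD/2},
$$

which suffices. Assume from now on that $y_W<\frac14$.

Let $m=n-|T|$, $a=|A\setminus T|/m$ and $b=|B\setminus T|/m$. Then $a,b>0$ and $a+b\le1$. Define

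$$
\lambda_1=1-b=\frac{y_B}{y_T},\qquad\lambda_2=1-a=\frac{y_A}{y_T},\qquad\lambda_0=\lambda_1+\lambda_2-1=\frac{y_W}{y_T}.
$$

<u>Step 1.</u> Condition on $M_T$, and let $u$ and $v$ be the conditional probabilities that $g$ sees $M_A$ and that $g'$ sees $M_B$. Each of the dimensions $2,\dots,d$ has $m$ indices not used by $M_T$. Let $X,Y\in\{0,1\}^{mD}$ mark the indices used by $M_{A\setminus T}$ and by $M_{B\setminus T}$.

The pair $(X,Y)$ is distributed as $mD$ independent copies of the pair in Lemma 3, conditioned on having exactly $am$ and $bm$ ones in every dimension. In one dimension this is the most likely of at most $\binom{m+2}2\le n^2$ possible counts. So the conditioning event has probability at least $n^{-2D}$.

Given $(X,Y)$, the partial assignments $M_{A\setminus T}$ and $M_{B\setminus T}$ are independent. The law of the first depends only on $X$, and the law of the second only on $Y$. Let $f_1(X)$ and $f_2(Y)$ be the resulting conditional probabilities of the two events, extended by zero to vectors with wrong counts. Write $\mathsf E_0$ for expectation under the independent copies. Then $\mathsf E_0f_1\le u$ and $\mathsf E_0f_2\le v$. Since $0\le f_i\le1$, Lemma 3 bounds the probability of both events, given $M_T$, by

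$$
n^{2D}\,\mathsf E_0[f_1f_2]\le n^{2D}\,\mathsf E_0\big[f_1^{\lambda_1}f_2^{\lambda_2}\big]\le n^{2D}u^{\lambda_1}v^{\lambda_2}.
$$

<u>Step 2.</u> Since $V$ is good and $\tau\ge q$,

$$
u\le K\big(P_{|T|}/P_{|A|}\big)^D,\qquad\mathsf Eu\le KP_{|A|}^{-D},\qquad\mathsf Ev\le KP_{|B|}^{-D}.
$$

Write $u^{\lambda_1}=u^{\lambda_0}u^{1-\lambda_2}$. Bound the first factor pointwise and apply Hölder's inequality to the rest. With Lemma 1(a), this gives

$$
\pi\le K^2n^{2D}\Big(P_{|T|}^{\lambda_0}\,P_{|A|}^{-\lambda_1}\,P_{|B|}^{-\lambda_2}\Big)^D\le K^2n^{2D}(e\sqrt n)^{3D}e^{-nDE},
$$

where $E=\lambda_1\varphi(y_A)+\lambda_2\varphi(y_B)-\lambda_0\varphi(y_T)$. For $n\ge4$ we have $n^{2D}(e\sqrt n)^{3D}\le N^6$.

<u>Step 3.</u> Put $\xi=y_Ay_B/y_T$. Then

$$
E=\varphi(\xi)+(\xi-y_W)\ln\frac1{y_T},\qquad \xi-y_W=ab\,y_T\in\big[0,\tfrac14\big].
$$

Thus $E\ge\varphi(\xi)$ and $\xi\le y_W+\frac14<\frac12$. Also $\xi\ge y_Ay_B\ge\frac14$. By (2), $E\ge\frac12\ln2$. ■

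## 3 Main results

For an element $g$, let $\sigma(g)\subseteq M$ be the set of nodes on which the function $Y\mapsto g(V\cup Y)$, $Y\subseteq M$, depends. Three facts are immediate:

- $g$ sees $\sigma(g)$;
- $|\sigma(g)|\le1$ if $g$ is an input;
- otherwise, $\sigma(g)$ is contained in the union of the sets $\sigma(\cdot)$ of its parents.

We first show that a successful circuit must bring all of $M$ together in one element.

**Lemma 5** *A circuit on $V$ of size $s$ and depth $h$, with outputs $x_e$, can be extended to one of size $2^{o(d)}s$ and depth $h+O(1)$ such that*

$$
\mathsf P[\text{the output is a cheap assignment}]\le2^n\rho_n\,\mathsf P[\sigma(g)=M\text{ for some element }g].
$$

**Proof:** Given that an assignment is cheap, the cheap nodes are distributed as the union of that assignment with an unconditioned copy of $V$. Summing over assignments, the left side equals $\rho_n$ times the probability that the output on $V\cup M$ is $M$. Given $M$, this event does not depend on $V\cap M$. So requiring in addition that $V\cap M=\emptyset$ loses a factor of at most $(1-\tau)^{-n}\le2^n$.

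Let $O_i$ be the set of cheap nodes $e$ of level $i$ with $x_e=1$. For $2\le k\le d$ and $j\in[n]$, add a gate $u_{i,k,j}$ that tests whether $O_i$ is nonempty and all its members have $k$-th coordinate $j$. Then add all $(nD)^n$ conjunctions $\bigwedge_iu_{i,k_i,j_i}$. This takes $O(dN)+n(nD)^n\le2^{o(d)}s$ wires and constant depth.

Suppose that $V\cap M=\emptyset$ and that the output on $V\cup M$ is $M$. Let $e$ be the node of $M$ in level $i$. On the input $(V\cup M)\setminus\{e\}$, the set $O_i$ does not contain $e$. So it is empty, or it has a member that differs from $e$ in some coordinate. In either case there is $k_i$ such that, with $j_i=e_{k_i}$, the gate $u_{i,k_i,j_i}$ is 0 on this input and 1 on $V\cup M$. The conjunction of these $n$ gates depends on every node of $M$. ■

### 3.1 Optimal solutions

**Lemma 6** *Let $q\le\tau\le\frac12$. For a shallow circuit on $V$ of size $s\le N^n$,*

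$$
\mathsf P\big[|\sigma(g)|>n/2\text{ for some element }g\big]\le2^{o(d)}s\,N^6\,2^{-nd/2}.
$$

**Proof:** Consider the first such element in a topological order. It has two parents, $g'$ and $g''$. The levels occupied by $\sigma(g')$ and $\sigma(g'')$ form sets $A,B$ with $|A|,|B|\le n/2<|A\cup B|$. There are at most $s$ choices of the element and at most $4^n$ choices of $A$ and $B$. For good $V$, apply Lemma 4 to each choice. The probability $O(N^{-2n})$ that $V$ is not good is absorbed in the bound. ■

**Theorem 1** *Let $n\ge4$ be fixed, let the costs be iid uniform, and let $q\le\tau\le\frac12$. A shallow circuit of size $s$ outputs an assignment whose nodes all cost at most $\tau$ with probability at most*

$$
2^{o(d)}\,(\tau/q)^n\,s\,N^6\,2^{-nd/2}. \tag{7}
$$

*In particular, suppose that with probability bounded away from zero it outputs an assignment of cost at most $2^{o(d)}z^*$. Then $s\ge2^{nd/2}N^{-7}$ for all large $d$.*

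**Proof:** We may assume $s\le2^{nd}\le N^{n/2}$, since otherwise (7) is trivial. The extended circuit of Lemma 5 then has size at most $N^n$. As $\rho_n=(\tau/q)^n$, Lemmas 5 and 6 give (7).

For the second statement, Lemma 1(c) shows that (7) applies with some $\tau=2^{o(d)}q$. ■

### 3.2 Approximate solutions

When the threshold is far above $q$, there are too many cheap assignments for (7) to be useful. We then use several elements at once, chosen so that together they see all but a few nodes of $M$. These few nodes have to fill a small subproblem exactly, which is unlikely.

**Theorem 2** *Let $n\ge4$ and an integer $1\le k<n/2$ be fixed, and let the costs be iid uniform. A shallow circuit of size $s$ outputs an assignment of cost at most $(4k)^{-D}$ with probability at most*

$$
2^{o(d)}\,s^{\log_2(2n/k)}\,2^{-kd}.
$$

**Proof:** Take $\tau=(4k)^{-D}$, so that any such assignment is cheap. Assume again that $s\le2^{nd}$, and extend the circuit by Lemma 5. For a collection $\mathcal K$ of elements, let $r(\mathcal K)$ be the number of nodes of $M$ that lie in no $\sigma(g)$ with $g\in\mathcal K$. Put $m=\log_2(2n/k)$.

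We claim that if some element has $\sigma(g)=M$, then there is a collection of at most $m$ elements with $k\le r\le2k$. To find it, we maintain a collection $\mathcal K$ and an active element $g$ such that

$$
r(\mathcal K)>2k,\qquad r(\mathcal K\cup\{g\})<k. \tag{8}
$$

Initially $\mathcal K$ is empty and $\sigma(g)=M$. By (8), the active element is never an input. At each step we examine its parents.

1. If some parent $g'$ has $r(\mathcal K\cup\{g'\})<k$, it becomes the active element. This is always the case when $g$ has a single parent.
2. Otherwise, if some parent $g'$ has $r(\mathcal K\cup\{g'\})\le2k$, we stop with the collection $\mathcal K\cup\{g'\}$.
3. Otherwise, we add to $\mathcal K$ the parent that reduces $r$ more, and the other parent becomes active.

Cases 1 and 3 preserve (8) and move to an earlier element, so the procedure stops. In case 3 the two parents together reduce $r$ below $k$, so the better one at least halves $r(\mathcal K)-k$. This quantity starts at $n-k$ and stays above $k$. Hence $|\mathcal K|<\log_2(n/k)$ throughout, which proves the claim.

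There are at most $2^{o(d)}s^m$ choices of the collection and of the levels occupied by its sets $\sigma(g)$. By (3) and Lemmas 2 and 5, the probability in the theorem is at most

$$
2^{o(d)}s^m\max_{k\le j\le2k}\frac{\rho_n}{\rho_{n-j}}+O\big(\rho_nN^{-2n}\big).
$$

The second term is $O(N^{-n})$ and is negligible. In the first,

$$
\frac{\rho_n}{\rho_{n-j}}=(j!)^D\tau^j\le\Big(\frac j{4k}\Big)^{jD}\le2^{-kD}.\qquad ■
$$

To see what this means for polynomial size, fix $b\ge1$ and put $k=\lceil b\log_2^2(2n)\rceil$. Suppose that $n$ is large enough that $k<n/2$. For $s\le N^b$, the bound of Theorem 2 tends to zero. So, with probability tending to one, a shallow circuit of size $N^b$ fails to output an assignment of cost at most

$$
(4k)^{-D}=N^{-O(\log\log n/\log n)},
$$

where the implicit constant depends only on $b$. The optimum, in contrast, is at most $N^{-(1-\gamma_n)+o(1)}$.

Both proofs bound the probability that all output nodes are cheap, and the inputs of a circuit are arbitrary functions of single costs. The two probability bounds therefore hold for any continuous cost distribution $F$, with $F(c_e)$ in place of $c_e$.

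### 3.3 The optimal value

One might hope to learn something about $z^*$ without finding a solution. The next theorem rules this out for circuits below the size bound of Theorem 1. Its proof uses the size-biasing identity of the Chen–Stein method [1].

**Theorem 3** *Let $n\ge4$ be fixed and let the costs be iid uniform. Let $f$ be a constant, or the single output of a shallow circuit of size at most $2^{nd/2}N^{-7}$. Then, for every fixed $x>0$,*

$$
\mathsf P[f=1,\ z^*>xq]=e^{-x^n/n!}\,\mathsf P[f=1]+o(1).
$$

**Proof:** Take $\tau=\max\{x,1\}\,q$. Let $Y$ be the number of assignments of cost at most $xq$. Then $\nu:=\mathsf EY=x^n/n!$. Write $c(V)$ and $c(V\cup M)$ for the cost arrays with the indicated sets of cheap nodes. Let $\mathcal H$ be the event $\sum_{e\in M}c_e^1\le xq$, whose probability is a positive constant. Summing over assignments, we have for every bounded function $\Psi$ of the costs

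$$
\mathsf E[Y\Psi]=\nu\,\mathsf E\big[\Psi(c(V\cup M))\mid\mathcal H\big]. \tag{9}
$$

Each of the following events has probability tending to one, and hence does so given $\mathcal H$ as well.

(i) *$V\cap M=\emptyset$.* This fails with probability at most $n\tau$.

(ii) *No assignment in $V\cup M$ other than $M$ shares a node with $M$.* This follows from Lemma 1(b), since $\rho_n$ is constant and $\rho_j\to\infty$ for $0<j<n$.

(iii) *$f$ takes the same value on $c(V)$ and on $c(V\cup M)$.* Otherwise $\sigma(f)\ne\emptyset$. By Lemma 6, $|\sigma(f)|>n/2$ has probability at most $2^{o(d)}/N$. By (3), $1\le|\sigma(f)|\le n/2$ has probability at most $2^{o(d)}\max_{0<j<n}P_j^{-D}+O(N^{-2n})$. Both bounds tend to zero.

On $\mathcal H$ and (i)–(iii), passing from $c(V)$ to $c(V\cup M)$ leaves $f$ unchanged and increases $Y$ by one. Given (i), the array $c(V)$ is independent of $\mathcal H$. Its law given $\mathcal H$ is therefore within $o(1)$ of its unconditional law in total variation.

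Apply (9) to the indicator of $\{f=1,\ Y=j\}$. For each fixed $j\ge1$ we get

$$
j\,\mathsf P[f=1,\ Y=j]=\nu\,\mathsf P[f=1,\ Y=j-1]+o(1).
$$

Hence $\mathsf P[f=1,\ Y=j]=\mathsf P[f=1,\ Y=0]\,\nu^j/j!+o(1)$. Sum over $j\le J$, use $\mathsf P[Y>J]\le\nu/J$, and let $J\to\infty$ after $d$. This yields $\mathsf P[f=1]=e^\nu\,\mathsf P[f=1,\ Y=0]+o(1)$. Finally, $Y=0$ exactly when $z^*>xq$. ■

Taking $f=1$ shows that $z^*/q$ has a continuous limit law. Theorem 3 says that conditioning on an output of the circuit that has non-vanishing probability leaves this law unchanged.

## 4 Upper bounds and the complexity exponent of the MAP

The extremal case in Lemma 4 is a merger of two disjoint halves. The following construction performs exactly that merger.

**Theorem 4** *Let $4\le k\le n$ be fixed and let the costs be iid uniform. For large $d$ there is a circuit of depth $O(n)$ and size at most $2^{kd/2}N^5$ that reads $O(d)$ binary digits of each cost and, with probability tending to one, outputs an assignment of cost at most $(e/k)^D$. When $k=n$, this assignment is optimal.*

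**Proof:** We first treat $k=n$.

<u>Step 1: truncation.</u> Truncate the costs to $\beta=\lceil2n\log_2N\rceil$ binary digits. The difference between the costs of two distinct assignments has density at most 1, and $(n!)^{2D}\cdot2n2^{-\beta}\to0$. So, with probability tending to one, the optimal assignment $M^*$ is also the unique optimum for the truncated costs.

Let $\tau$ be $ndq$ rounded up to a multiple of $2^{-\beta}$. Cheapness can then be read from the digits. By Lemma 1(c), $M^*$ is cheap with probability tending to one.

<u>Step 2: hashing.</u> Put $m=\lceil n/2\rceil$. For $j\le m$, concavity of $\varphi$ gives $n\varphi(1-j/n)\le\frac n2\ln2+\frac12(1-\ln2)$. By Lemma 1(a), $P_j\le2^{n/2}n^2$. Let $r$ be the least integer with $2^r\ge d\max_{j\le m}\rho_j$, so that

$$
2^r\le2^{o(d)}\,2^{nd/2}N^2.
$$

The *footprint* of a partial assignment is the set of pairs (dimension, index) that it uses in the dimensions $2,\dots,d$. Give each such pair an independent uniform vector in $\mathbb F_2^r$, and let $\omega(\cdot)$ denote the sum of these vectors over a footprint. Distinct footprints have equal sums with probability $2^{-r}$. All assignments have the same sum $\omega_*$.

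<u>Step 3: the tables.</u> We build tables $\mathsf T_0,\dots,\mathsf T_m$ indexed by $\eta\in\mathbb F_2^r$. The cell $\mathsf T_j[\eta]$ is either vacant or holds a cheap partial assignment on the first $j$ levels with sum $\eta$, together with its truncated cost. In $\mathsf T_0$ only the cell 0 is occupied, by the empty set.

To fill $\mathsf T_j[\eta]$, consider the candidates

$$
\mathsf T_{j-1}[\eta+\omega(\{e\})]\cup\{e\},\qquad e\text{ a cheap node of level }j.
$$

Discard those that come from vacant cells or are not partial assignments, and keep one of least truncated cost. Build tables $\mathsf T'_0,\dots,\mathsf T'_{n-m}$ in the same way from the last $n-m$ levels. Output the least costly assignment among the sets $\mathsf T_m[\eta]\cup\mathsf T'_{n-m}[\eta+\omega_*]$.

<u>Step 4: correctness.</u> The hash is independent of the costs. Consider the event that some cheap partial assignment on the first $j$ levels has the same sum as $M^*_{[j]}$ but a different footprint. Its probability is at most $\rho_j2^{-r}\le1/d$. So, with probability tending to one, this happens for no $j\le m$, and the same holds for the last levels.

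Any other partial assignment on the first $j$ levels with the same footprint as $M^*_{[j]}$ could replace it in $M^*$, and so has larger truncated cost. By induction on $j$, the table $\mathsf T_j$ contains $M^*_{[j]}$. The same argument applies to the tables $\mathsf T'_j$, and therefore the output is $M^*$. By averaging, we may fix the hash.

<u>Step 5: size and depth.</u> With the hash fixed, the wiring between cells does not depend on the input. Each cell holds $O(d)$ bits. Checking feasibility, adding two costs and comparing two costs take constant depth and $d^{O(1)}$ wires. The best of at most $N$ candidates can be selected by comparing all pairs, in constant depth with $N^2d^{O(1)}$ wires. The final minimum over $2^r\le N^n$ candidates takes at most $n$ rounds of such selections. The total depth is $O(n)$, and the size is at most $2^rN^2d^{O(1)}\le2^{o(d)}2^{nd/2}N^4$.

<u>Step 6: smaller $k$.</u> In each of the first $n-k$ levels in turn, choose the cheapest node compatible with the earlier choices. Each choice is made among more than $k^D$ fresh costs, so with probability tending to one it costs at most $dk^{-D}$.

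The unused indices define an instance with $k$ elements per dimension and iid uniform costs. The greedy choices and the extraction of this instance take depth $O(n)$ and $N^2d^{O(1)}$ wires. Solve that instance by Steps 1–5. By Lemma 1(c), the total cost is at most $ndk^{-D}+kd(k!)^{-D/k}$ with probability tending to one. This is below $(e/k)^D$ for large $d$, because $k!>(k/e)^k$. The same estimate applies when $k=n$. ■

With a randomly chosen hash, the construction is also a sequential algorithm with running time $2^{kd/2}N^{O(1)}$. Combining Theorems 1 and 4 gives the following statement.

**Theorem 5 (Complexity of the random MAP)** *Let $n\ge4$ be fixed and let the costs be iid uniform. Let $h(d)=o(d/\log d)$ be a depth bound no smaller than the $O(n)$ of Theorem 4. Let $S_{d,n}$ be the least size of a circuit of depth at most $h(d)$ that finds the optimal assignment with probability at least $\frac12$. Then, for all large $d$,*

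$$
2^{nd/2}N^{-7}\ \le\ S_{d,n}\ \le\ 2^{nd/2}N^{5}.
$$

## Conclusions

For fixed $n$, growing $d$ and iid uniform costs, the exponent of the random MAP in shallow circuits is $n/2+O(\log n)$ bits per dimension. This is half the exponent of dynamic programming over all sets of used indices, and meeting in the middle attains it. Circuits below the size bound of Theorem 1 cannot find the optimum or predict the fluctuations of its value. Circuits of a fixed polynomial size remain far from the optimal cost when $n$ is large.

Three questions remain open. The exponents in Theorems 2 and 4 differ by a factor of order $\log(2n/k)$, apart from the fixed power of $N$. The proofs need the depth restriction. They also give no information in the regime of fixed $d$ and growing $n$ considered in [4].

## References

[1] Chen, L. H. Y. (1975) Poisson approximation for dependent trials, *Annals of Probability*, 3, 534–545.

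[2] Chukhin, N. (2026) Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors, arXiv:2611.06231.

[3] Frankston, K., Kahn, J., Narayanan, B., and J. Park (2021) Thresholds versus fractional expectation-thresholds, *Annals of Mathematics*, 194, 475–495.

[4] Frieze, A., and G. B. Sorkin (2015) Efficient algorithms for three-dimensional axial and planar random assignment problems, *Random Structures and Algorithms*, 46, 160–196.

[5] Håstad, J. (1986) Almost optimal lower bounds for small depth circuits, *Proceedings of the 18th ACM Symposium on Theory of Computing*, 6–20.

[6] Horowitz, E., and S. Sahni (1974) Computing partitions with applications to the knapsack problem, *Journal of the ACM*, 21, 277–292.

[7] Krokhmal, P. A., Grundel, D. A., and P. M. Pardalos (2007) Asymptotic behavior of the expected optimal value of the multidimensional assignment problem, *Mathematical Programming*, 109, 525–551.

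[8] Li, Y., Razborov, A., and B. Rossman (2017) On the AC⁰ complexity of subgraph isomorphism, *SIAM Journal on Computing*, 46, 936–971.

[9] Lin, H. (2026) Fine-grained AC⁰ lower bounds for $k$-OV, $k$-XOR, and $k$-SUM via colored subgraph isomorphism, arXiv:2608.08578.

[10] O'Donnell, R. (2014) *Analysis of Boolean Functions*, Cambridge University Press.

[11] O'Donnell, R., Wu, Y., and Y. Zhou (2014) Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny), *ACM Transactions on Computation Theory*, 6(1).

[12] Pierskalla, W. (1968) The multidimensional assignment problem, *Operations Research*, 16, 422–431.

[13] Rosenthal, G. (2019) Beating treewidth for average-case subgraph isomorphism, arXiv:1902.06380.

[14] Rossman, B. (2008) On the constant-depth complexity of $k$-clique, *Proceedings of the 40th ACM Symposium on Theory of Computing*, 721–730.

[15] Rossman, B. (2013) Formulas vs. circuits for small distance connectivity, arXiv:1312.0355.

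[16] *Average-case hardness of planted $k$-XOR and $k$-SUM in AC⁰ with applications to fine-grained cryptography* (2026), arXiv:2612.39335.
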